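# Successful Training Can Learn an Arbitrary Kernel: Provable Limits of Adaptive Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a target $f_*$ in the reproducing kernel Hilbert space (RKHS) of a two-layer ReLU network at initialization, and train both layers by population gradient flow until the loss vanishes. Dou and Liang showed that such training produces a data-adaptive kernel. What does the task determine about this kernel? Is it at least as useful as the kernel it replaced? We answer both questions with one construction, valid in high ambient dimension at all large widths, including infinite width. First, start from a finitely supported task on which training succeeds. By moving an arbitrarily small amount of input mass, with the target unchanged, we bring the learned kernel arbitrarily close to a multiple of *any* prescribed ReLU kernel with a symmetric weight law. The loss still converges to zero. Second, for one fixed quadratic target, ridge regression with either initial kernel has risk $O(1/n)$, while no kernel machine built on either learned kernel does appreciably better than predicting zero, up to an arbitrarily large sample size.

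## 1 Introduction

Dou and Liang (2019) describe the training of a two-layer network as the learning of a kernel. At stationarity, the network is the projection of the target onto the RKHS of a feature kernel $H_\infty$, and the residual is annihilated by a tangent kernel $K_\infty$. They regard these kernels as specific to the task, and place them between the fixed initial representation and one tailored to the target. They also propose to study generalization through kernel regression with the population kernel $H_\infty$.

Their theorems do not compare the learned kernel with the initial one. Such a comparison is the natural next step, and it should be easiest when nothing else goes wrong.

> Suppose that the labels are noiseless, the target has bounded norm in the initial RKHS, the width is infinite, and the population loss converges to zero. Must the learned kernel be nearly as good for this target as the initial kernel?

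A more basic question concerns the sense in which the kernel is adaptive.

> Given the target exactly and the input distribution up to a small error, what can be said about the learned kernel?

We show that the first answer is no, by an unbounded factor in sample size, and that the second answer is almost nothing.

Benefits of the learned kernel have been proved for structured targets with Gaussian inputs (Ba et al., 2022; Damian et al., 2022). Its alignment with the task has been studied by Long (2021), Atanasov et al. (2022) and Lobo et al. (2026). In the other direction, Ortiz-Jiménez et al. (2021) observe tasks on which networks do worse than their linearizations. Petrini et al. (2022) derive slower rates for sparse learned features on smooth targets. Boix-Adsera et al. (2025) construct a distribution on which the neural feature ansatz fails for a quadratic network. To our knowledge, no earlier result prescribes the learned kernel, or shows that a kernel learned by exactly fitting the population can be useless for the same task.

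Our construction starts from an idea of Holzmüller and Steinwart (2022) and Boursier and Flammarion (2025): a wide ReLU network can remain linear on a few data points whose labels are not linear. In their examples training gets stuck. We bend the points slightly, so that a linear fit exists but is far away. Training then succeeds, and on the way it carries the neurons to positions of our choosing.

### 1.1 Problem Formulation

We use the rescaled parameters and balanced initialization of Dou and Liang. A neuron is a pair $(\theta,\Theta)\in\mathbb R\times\mathbb R^D$. Brackets $\langle\cdot\rangle$ denote the average over $m$ neurons, or the expectation when $m=\infty$. With $\sigma(t)=\max(t,0)$, the network is
$$f_t(x)=\langle\theta(t)\,\sigma(\Theta(t)\cdot x)\rangle .$$
Neurons are initialized independently. The vector $\Theta(0)$ is uniform on the sphere of radius $\sqrt D$, and $\theta(0)=s\sqrt D$ for an independent uniform sign $s$. For an input distribution $\mu$, gradient flow on the squared loss is
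$$\dot\theta=V_t(\Theta),\qquad \dot\Theta\in\theta\,\partial V_t(\Theta),\qquad V_t(\Theta)=\int (f_*-f_t)(x)\,\sigma(\Theta\cdot x)\,\mu(dx).\tag{1.1}$$
Here $\partial$ is the Clarke subdifferential. Solutions exist (Lemma A.1) but need not be unique, and our results hold for all of them. The two adaptive kernels are
$$H_t(x,\tilde x)=\langle\sigma(\Theta\cdot x)\sigma(\Theta\cdot\tilde x)\rangle,\qquad K_t(x,\tilde x)=\langle\theta^2\mathbf 1_{\Theta\cdot x\ge0}\mathbf 1_{\Theta\cdot\tilde x\ge0}\rangle\,x\cdot\tilde x+H_t(x,\tilde x).$$
This is the version of $H_t$ that Dou and Liang use for ridgeless regression and generalization.

## 2 Preliminaries and Summary

### 2.1 Notations

We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\mu$ for the norm of $L^2_\mu$, and $\|X\|_2=\langle|X|^2\rangle^{1/2}$. A law is *symmetric* if it is invariant under $x\mapsto-x$. For a law $\nu$ on $\mathbb R^d$, put
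$$H_\nu(x,\tilde x)=\mathbf E_{v\sim\nu}[\sigma(v\cdot x)\sigma(v\cdot\tilde x)],\qquad K_\nu(x,\tilde x)=\nu\{v\cdot x\ge0,\ v\cdot\tilde x\ge0\}\;x\cdot\tilde x .$$

### 2.2 Preliminaries

For $p\in L^2(N(0,I_d))$, define
$$f_p(x)=\mathbf E_{g\sim N(0,I_D)}[p(g_1,\dots,g_d)\,\sigma(g\cdot x)].$$
At infinite width $H_0=H_{N(0,I_D)}$, so $f_p$ lies in the initial RKHS with norm at most $\|p\|_{L^2}$. Our targets have the form
$$f_*=\sqrt D\,f_p+f_q,\qquad \mathbf Ep=0<\mathbf Eq.\tag{2.1}$$
Since $|\theta(0)|=\sqrt D$, the first term is on the scale at which preactivations must move by order one. Thus $p\neq0$ corresponds to feature learning, and $p=0$ to the lazy scale.

A *base task* is a pair $(\mu_0,p)$, where $\mu_0$ is a finitely supported law on $S^{d-1}$ and $\mathbf Ep=0$. The last condition does not restrict the labels on $\operatorname{supp}\mu_0$, because the constant function is not in the span of the functions $g\mapsto\sigma(g\cdot z)$, $z\in\operatorname{supp}\mu_0$. As $D\to\infty$, training on the base task is described by
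$$\dot v\in s\,\partial_v\!\int\Delta_t(z)\sigma(v\cdot z)\,\mu_0(dz),\qquad \Delta_t(z)=f_p(z)-\mathbf E[s\,\sigma(v(t)\cdot z)],\qquad v(0)\sim N(0,I_d).\tag{2.2}$$
We call the task *trainable* if there is $\Lambda<\infty$ such that every solution of (2.2) satisfies $\int_0^\infty\|\Delta_t\|_{\mu_0}dt\le\Lambda$. We call it *linear* if $p=0$, or if $p(g)=\beta\cdot g$ and $\mu_0$ is symmetric. A linear task places no restriction on the term $f_q$.

**Lemma 2.1 (Trainable tasks).** *A linear task is trainable, and (2.2) then has a unique solution, of the form $v(t)=v(0)+s\beta_t$ with $\beta_t$ deterministic. Tasks with orthonormal inputs are also trainable, as are tasks with $\|p\|_{L^2}\le c(\mu_0)$.*

### 2.3 Organization and Summary

| Base task | Kernels that can be prescribed (Thm. 3.1) | Separation from the initial kernel (Thm. 3.2) |
|---|---|---|
| any trainable task | $H_\infty$ | |
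| linear, feature-learning scale | $H_\infty$ and $K_\infty$ | $H_\infty$ |
| any $\mu_0$ and $q$, lazy scale | $H_\infty$ and $K_\infty$ | $H_\infty$ and $K_\infty$ |

**The task does not determine the kernel.** Finitely many rare, correctly labeled inputs decide which kernel is learned.

**Adaptation can destroy a good kernel.** The sample size needed by kernel regression can rise from a constant to any prescribed number.

Section 3 states these results and Section 4 discusses them. Section 5 gives the construction. The main proofs are in Section 6, and supporting results are in the Appendix.

## 3 Main Results: Limits of Adaptive Representation

### 3.1 Prescribing the Learned Kernel

We say that *training succeeds* if, for every solution of (1.1), the neurons stay in a bounded set and converge, and the loss tends to zero exponentially fast. The limit is then a global minimizer with compact support, so the theory of Dou and Liang applies to it.

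**Theorem 3.1 (Arbitrary kernels).** *Let $(\mu_0,p)$ be trainable and let $f_*$ be as in (2.1). Let $\nu$ be a symmetric law on $\mathbb R^d$ with finite second moment, and let $\delta>0$. There is $a>0$ and, for every large $D$, a finitely supported law $\mu\ge(1-\delta)\mu_0$ on the unit sphere of $\mathbb R^{d+4}$ with the following property. For every width $D^2\le m\le\infty$, with probability at least $1-\delta$, training on $(\mu,f_*)$ succeeds and*
$$\sup_{x,\tilde x\in S^{d-1}}\big|a^{-1}H_\infty(x,\tilde x)-H_\nu(x,\tilde x)\big|\le\delta .$$
*If the task is linear and $\nu$ has a density, one can also ensure*
$$\sup_{x,\tilde x\in S^{d-1}}\big|D^{-1}K_\infty(x,\tilde x)-K_\nu(x,\tilde x)\big|\le\delta .$$

**Remark 3.1.** The target does not depend on $\nu$ or $\delta$. The distribution $\mu$ does not depend on the width or on the realized initialization. Every kernel $H_t$ has the form $H_\nu$ for some $\nu$, so symmetry is the only restriction on the prescribed kernel.

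### 3.2 The Learned Kernel Can Be Arbitrarily Worse

Consider the following two targets on the unit sphere:
$$f_*^{\rm quad}(x)=1-3x_3^2+3x_3x_4,\qquad f_*^{\rm lin}(x)=1+\sqrt{3D}\,x_3 .$$

**Theorem 3.2 (Separation).** *There is an absolute constant $C$ with the following property. Let $f_*$ be either target, and let $n_0\in\mathbb N$ and $\delta>0$. For every large $D$ there is a law $\mu$ on the unit sphere of $\mathbb R^8$ such that, for every $D^2\le m\le\infty$, with probability at least $1-\delta$, training on $(\mu,f_*)$ succeeds and the following hold for each $n\le n_0$ and i.i.d. $X_1,\dots,X_n\sim\mu$.*

1. *Ridge regression on the pairs $(X_i,f_*(X_i))$, with kernel $H_0$ or $K_0/D$ and unit penalty, satisfies*
$$\mathbf E\|\hat f-f_*\|_\mu^2\le \frac Cn\|f_*\|_\mu^2 .$$
2. *With probability at least $1-\delta$ over the sample,*
$$\inf_{\alpha\in\mathbb R^n}\Big\|\sum_{i=1}^n\alpha_iH_\infty(X_i,\cdot)-f_*\Big\|_\mu^2\ \ge\ (1-\delta)\|f_*\|_\mu^2 .$$
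*For $f_*^{\rm quad}$ the same bound holds with $K_\infty$ in place of $H_\infty$.*

**Remark 3.2.** The coefficients in part 2 may depend on $f_*$ and $\mu$. The bound therefore covers ridgeless regression, every ridge parameter, and early-stopped kernel gradient descent. It holds although $f_*$, as an element of $L^2_\mu$, belongs to the learned RKHS.

## 4 Implications for the Adaptive Theory

**Adaptive generalization.** Proposition 4.2 of Dou and Liang compares a trained network with ridgeless regression in the population kernel. Take that kernel to be the one learned by (1.1). In Theorem 3.2 the noise and the adaptive approximation error are both zero, yet the comparison estimator has essentially trivial risk for all $n\le n_0$. Its adaptive bias therefore admits no distribution-free rate in terms of the initial RKHS norm of $f_*$. The fixed kernel does admit such a rate.

**Task specificity.** Apply Theorem 3.1 with two different laws $\nu$. This gives two distributions, arbitrarily close in total variation and with the same target, whose learned kernels are unrelated. The normalized learned kernel thus has no dimension-free modulus of continuity in the input distribution.

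**Connections to lazy training.** The all-time results of Du et al. (2019) and Chizat et al. (2019) keep the tangent kernel near its initial value, using a lower bound on its smallest eigenvalue. The case $p=0$ shows that a bound on the RKHS norm of the target cannot replace that assumption. The target is negligible against the output scale $\sqrt D$ and the width may be infinite, but $K_t/D$ changes by order one.

**Scope.** The distributions are adversarial, and we do not quantify how large $D$ must be. Both layers are trained, but large $D$ makes the relative change of the second layer small, and the proof uses this. The kernel changes long after the base task has been fitted. We make no claim about early-stopped networks or about weight decay.

## 5 The Construction and the Evolution of the Neurons

Only the first $d+4$ coordinates of $\Theta$ will move. We write them as
$$u=(v,\omega,\xi,\zeta)\in\mathbb R^d\times\mathbb R^2\times\mathbb R\times\mathbb R .$$
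The initial direction of $\omega$ serves as the address of a neuron.

**Addresses and destinations.** Fix an odd integer $\kappa\ge3$. For $1\le k\le\kappa$, let $a_k\in\mathbb R^2$ be the unit vector at angle $2\pi k/\kappa$, and let $A_k(\omega)=\mathbf 1_{\omega\cdot a_k>0}$. The distinct lines $a_k^\perp$ cut the plane into $2\kappa$ *sectors*. Crossing $a_k^\perp$ away from the origin changes only $A_k$. Hence, for rotation-invariant $\omega$, the circulant matrices
$$\Gamma_{kl}=\mathbf E[A_kA_l],\qquad\tilde\Gamma_{kl}=\Gamma_{kl}\;a_k\cdot a_l$$
are positive definite. Define $\gamma,\tilde\gamma>0$ by $\Gamma\mathbf 1=\gamma\mathbf 1$ and $\tilde\Gamma\mathbf 1=\tilde\gamma\mathbf 1$.

Given $y_1,\dots,y_{(\kappa-1)/2}\in\mathbb R^d$, define $J$ and $b_1,\dots,b_\kappa\in\mathbb R^d$ by
$$J=\sum_{k\le(\kappa-1)/2}(A_k-A_{k+1})\,y_k=\sum_{k\le\kappa}A_kb_k .$$
The function $A_k-A_{k+1}$ equals $1$ on a wedge of angle $2\pi/\kappa$, equals $-1$ on the opposite wedge, and vanishes elsewhere. These wedges are disjoint, so $J$ has the symmetric law
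$$\frac1\kappa\Big(\delta_0+\sum_k(\delta_{y_k}+\delta_{-y_k})\Big).\tag{5.1}$$

**The added inputs.** Put
$$\varepsilon=\frac{\mathbf Eq}{\sqrt{2\pi D}},\qquad h=D^{-2},\qquad R=\log D,\qquad\eta=\frac{\varepsilon h^2}{2\gamma R}.$$
For each $k$, add to $\mu_0$ the three points
$$x_k=(0,\,a_k,\,0,\,0),\qquad x_k^\pm=(\eta b_k/R,\ a_k,\ \pm h,\ \eta),$$
with weight $\delta'$ on $x_k$ and weight $\delta'\vartheta/2$ on each $x_k^\pm$. Here $\delta'>0$ is arbitrary, and $\vartheta\in(0,1)$ is a small constant depending only on $\kappa$.

By homogeneity, replacing a point $x$ by $x/|x|$ and multiplying its weight by $|x|^2$ leaves the flow unchanged. Normalizing the total mass only rescales time. This gives a probability law $\mu\ge(1-3\kappa\delta')\mu_0$ on the sphere. We work with the unnormalized version.

**Proposition 5.1 (Transport).** *For every trainable task there are $c_0,C_0>0$, depending only on that task, with the following property. Fix $q$, $\kappa$, $J$ and $\delta'$, and suppose that either*

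*(a) $\mathbf P(J=0)\ge1/2$ and $\mathbf E|J|\le c_0$, or*

*(b) the task is linear.*

*Then, with probability tending to one as $D\to\infty$, uniformly in $m\ge D^2$, training succeeds and*
$$\|v(\infty)-sJ(\omega(0))\|_2\le C_0,\qquad\|\theta(\infty)/\sqrt D-s\|_2=o(1).$$

The mechanism is as follows. The labels at the points $x_k$ are positive, and fitting them pushes the kinks of all positive neurons away from the triples. The labels along each triple are slightly convex, but the kinks that remain there belong to negative neurons and can only add concavity. The network must therefore produce the convexity from the bend of size $\eta$, using a large slope. While it builds this slope, the $k$-th triple drags each neuron that is active on it by $sb_k$ in the $v$ coordinates.

## 6 Main Proofs

### Proof of Theorem 3.1

For unit $x,\tilde x$ and random vectors $v,v'$, the Cauchy–Schwarz inequality gives
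$$|H_{{\rm law}(v)}-H_{{\rm law}(v')}|(x,\tilde x)\le\|v-v'\|_2(\|v\|_2+\|v'\|_2).\tag{6.1}$$
Choose $\bar y_1,\dots,\bar y_\ell$ so that $\nu'=\frac1{2\ell}\sum_i(\delta_{\bar y_i}+\delta_{-\bar y_i})$ is as close to $\nu$ as desired in the Wasserstein distance $W_2$. Once $\kappa$ is chosen, take $\delta'=\delta/(3\kappa)$.

For a general task, take $\kappa$ large, $y_i=\kappa^{2/3}\bar y_i$ for $i\le\ell$, and $y_i=0$ otherwise. Then $\mathbf E|J|=O(\kappa^{-1/3})$, so (a) holds. By (5.1), the kernel of $sJ$ is $aH_{\nu'}$ with $a=2\ell\kappa^{1/3}$. Proposition 5.1 and (6.1) give $|H_\infty-aH_{\nu'}|=O(\sqrt a)$ for large $D$, with a constant independent of $\kappa$. Dividing by $a$ proves the first claim.

For a linear task, take $\ell$ large, $\kappa=2\ell+1$, and $y_i=\sqrt a\,\bar y_i$ with $a$ large. By (b), the law of $v(\infty)/\sqrt a$ is as close to $\nu$ in $W_2$ as desired. The claim for $H_\infty$ follows from (6.1). If $\nu$ has a density, it charges no hyperplane. Then $\nu_j\to\nu$ weakly, $x_j\to x$ and $\tilde x_j\to\tilde x$ imply $K_{\nu_j}(x_j,\tilde x_j)\to K_\nu(x,\tilde x)$, so $K_{\nu_j}\to K_\nu$ uniformly on the sphere. Since $\langle|\theta^2/D-1|\rangle\to0$ and $H_\infty/D\to0$ on $S^{d-1}$, the claim for $K_\infty$ follows. ∎

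### Proof of Theorem 3.2

Let $d=4$ and let $\ell\ge2n_0^2/\delta$ be even. Let $\mu_0$ be the uniform law on the symmetric set
$$\big\{(\cos\phi,\ \sin\phi,\ \varsigma_1,\ \varsigma_2)/\sqrt3:\ \phi\in(2\pi/\ell)\mathbb Z,\ \varsigma_1,\varsigma_2=\pm1\big\}.$$
Gaussian integration by parts shows that both targets have the form (2.1):

- for $f_*^{\rm quad}$, take $p=0$ and $q=\sqrt{2\pi}\,(1-3(g_3^2-1)+3g_3g_4)$;
- for $f_*^{\rm lin}$, take $p=2\sqrt3\,g_3$ and $q=\sqrt{2\pi}$.

Both base tasks are linear. On $\operatorname{supp}\mu_0$ the targets equal $\varsigma_1\varsigma_2$ and $1+\sqrt D\varsigma_1$. In both cases $\sup|f_*|\le C\|f_*\|_{\mu_0}$ on the sphere.

*Lower bound.* Call a sample *good* if it lies in $\operatorname{supp}\mu_0$ and its angles are distinct modulo $\pi$. Let $\nu_0=N(0,\operatorname{diag}(1,1,0,0))$. On a good sample the Gram matrices of $H_{\nu_0}$ and $K_{\nu_0}$ are positive definite. Indeed, each feature has a kink or a jump on its own line, so the features are linearly independent (the argument of Du et al., 2019).

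The functions $H_{\nu_0}(X_i,\cdot)$ depend only on $\phi$, so they are orthogonal in $L^2_{\mu_0}$ to both $\varsigma_1$ and $\varsigma_1\varsigma_2$. The functions $K_{\nu_0}(X_i,\cdot)$ are affine in $(\varsigma_1,\varsigma_2)$ for each $\phi$, so they are orthogonal to $\varsigma_1\varsigma_2$.

Projection onto the span of linearly independent vectors is continuous in those vectors, and there are finitely many good samples. Hence, for kernels close enough to these on $\operatorname{supp}\mu_0$ and for large $D$, the squared $L^2_{\mu_0}$ distance from $f_*$ to the relevant span is at least $(1-\delta/2)\|f_*\|^2_{\mu_0}$.

Apply Theorem 3.1 to a nondegenerate Gaussian $\nu$ near $\nu_0$, with a sufficiently small tolerance. A sample from $\mu$ is then good with probability at least $1-\delta$. Since $\mu$ dominates $\mu_0$ up to a factor arbitrarily close to one, part 2 follows.

*Upper bound.* First let $m=\infty$. On the sphere, with $t=x\cdot\tilde x$,
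$$H_0=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi},\qquad \frac{K_0}D=\frac t4+\frac{t\arcsin t}{2\pi}+\frac{H_0}D .$$
Both kernels are bounded by one. Their power series show that both dominate $(t+t^2)/(4\pi)$ in the semidefinite order. On the sphere of $\mathbb R^8$, each target is a linear form plus a quadratic form. Its squared RKHS norm $\|f_*\|_{\mathcal H}^2$ is therefore at most $C\|f_*\|_\mu^2$.

We now use the standard leave-one-out argument. The minimizer of $\sum_i(f(X_i)-f_*(X_i))^2+\|f\|_{\mathcal H}^2$ on $n+1$ points has residual sum of squares at most $\|f_*\|_{\mathcal H}^2$. By the Sherman–Morrison formula, each leave-one-out residual is at most twice the corresponding residual in absolute value. Exchangeability bounds the expected risk by $4\|f_*\|^2_{\mathcal H}/(n+1)$.

For finite $m\ge D^2$, the boundedly many kernel values on $\operatorname{supp}\mu$ differ from their expectations by $o(1)$ in probability. For $n\le n_0$ this changes the risk by $o(1)\|f_*\|^2_\mu$. ∎

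### Proof of Proposition 5.1

Constants $c,C$ may depend on the base task, $q$, $\kappa$, $J$ and $\delta'$. They do not depend on $D$, $m$, time, or the solution, and $o(\cdot)$ is uniform in the same sense. When written without an argument, $A_k$ and $J$ are evaluated at $\omega(0)$.

**Initial state.** By Chebyshev's inequality and $m\ge D^2$, the following hold with probability tending to one. The rest of the proof is deterministic.

- The law of $(s,u(0))$ converges weakly to that of a sign and an independent standard Gaussian, and $\langle|u(0)|^8\rangle\le C$.
- No $\omega(0)$ lies on a line $a_k^\perp$ (we discard a null set if $m=\infty$). The mass within $D^{-1/4}$ of these lines is $O(D^{-1/4})$.
- The quantities $\langle s\sigma(\omega(0)\cdot a_k)\rangle$, $\langle sA_k\zeta(0)\rangle$ and $\langle A_kA_l\rangle-\Gamma_{kl}$ are $O(D^{-3/4})$.

**Rescaling.** Put $w=\theta/\sqrt D$, $\Delta=(f_*-f_t)/\sqrt D$ and $L=\frac12\|\Delta\|_\mu^2$, and use $Dt$ as the time variable. Then
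$$\dot u=wG,\qquad\dot w=\frac{u\cdot G}D,\qquad G=\sum_x\mu(x)\Delta(x)\sigma'_x\,x,$$
for measurable selections $\sigma'_x\in\partial\sigma(u\cdot x)$. The identity $\frac d{dt}\sigma(u\cdot x)=\sigma_x'\,x\cdot\dot u$ holds almost everywhere. Hence
$$w^2=1+\frac{|u|^2-|u(0)|^2}D,\qquad-\dot L=S^2:=\langle|\dot u|^2+D\dot w^2\rangle.\tag{6.2}$$
In particular $L\le C$ and $|G|\le C$. Since $|u|\le\sqrt D|w|$, the weight $w$ keeps its sign $s$.

Let $F_k^\pm=\frac12\delta'\vartheta\Delta(x_k^\pm)$, and define
$$Y_k=F_k^++F_k^-,\qquad M_k=\delta'\Delta(x_k)+Y_k,\qquad N_k=h(F_k^+-F_k^-),$$
$$Q_k=\tfrac12\Delta(x_k^+)+\tfrac12\Delta(x_k^-)-\Delta(x_k).$$
With $c_1=\delta'\vartheta/(1+\vartheta)$ and $c_2=\vartheta/(1+\vartheta)$, we have
$$Y=c_1Q+c_2M.\tag{6.3}$$
Set $\lambda(t)=\int_0^tM$ and $\chi(t)=\frac\eta R\int_0^tY$.

Integrating out the last four Gaussian coordinates shows that $f_*(x)/\sqrt D=\varepsilon|x''|+O(|x'|)$ for $x=(x',x'')\in\mathbb R^d\times\mathbb R^4$. Therefore
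$$f_*(x_k)/\sqrt D=\varepsilon,\qquad f_*(x_k^\pm)/\sqrt D=\varepsilon+\gamma R\eta+O(\eta/R).\tag{6.4}$$
Finally, put $e_k=\eta(\zeta+v\cdot b_k/R)$ and
$$\psi_k=\tfrac12\big(h|\xi|-|\omega\cdot a_k+e_k|\big)_+,\qquad W_k=-\langle w\psi_k\rangle .$$
The second difference of a neuron on the $k$-th triple is then
$$\tfrac12\sigma(u\cdot x_k^+)+\tfrac12\sigma(u\cdot x_k^-)-\sigma(u\cdot x_k)=\psi_k+\sigma(\omega\cdot a_k+e_k)-\sigma(\omega\cdot a_k).\tag{6.5}$$

**Bootstrap.** Let $B=D^{1/100}$, $t_1=R^2$, and $t_2=T/(c_1\eta^2)$, where $e^{-\gamma T}=R^{-3/2}$. Consider the maximal initial segment of $[0,t_2]$ on which the following hold.

- (B1) $\int_0^t(S+|M|+|N|)\le\sqrt B$, and $|u(t)|\le|u(0)|+B$ for every neuron.
- (B2) $\max_k|\lambda_k(t)|\le2\varepsilon/\tilde\gamma$.
- (B3) $\int_0^t\|\Delta\|_{\mu_0}\le\Lambda+3$.
- (B4) $\int_0^t|\dot\chi_k|\le2$ for all $k$.
- (B5) $Q_k\ge W_k$ for all $k$, if $t\ge t_1$.

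Steps 1–6 show that, for large $D$, each inequality holds strictly on this segment. By continuity, the segment is then all of $[0,t_2]$.

By (6.2) and (B1),
$$|w|\le2,\qquad|w-s|\le|w^2-1|\le(|u(0)|+B)^2/D.\tag{6.6}$$
Call a neuron *clear* when it lies outside all the strips $\{|\omega\cdot a_k|\le\varepsilon^2\}$. Since $h|\xi|+|e_k|=O(D^{-3/2})$, a neuron outside the $k$-th strip has $\psi_k=0$ and the same activation on all three points of the $k$-th triple. Thus a clear neuron has
$$G=\Big(G_0+\sum_kA_k(\omega)\dot\chi_kb_k,\ \ \sum_kA_k(\omega)M_ka_k,\ \ \sum_kA_k(\omega)N_k,\ \ R\sum_kA_k(\omega)\dot\chi_k\Big),\tag{6.7}$$
where $G_0=\int\Delta(z)\sigma_z'z\,\mu_0(dz)$ satisfies $|G_0|\le\|\Delta\|_{\mu_0}$.

For any neuron, write the $v$-component of $G$ as $G_0+U$. Then $|U|\le C(|\dot\chi|+\eta|N|/h)$. By (B1), (B3) and (B4),
$$\int_0^t|U|\le C,\qquad|v(t)-v(0)|\le C.\tag{6.8}$$
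In the same way, $|\zeta(t)-\zeta(0)|\le CR$.

**Step 1: motion in the plane.** Fix a neuron and put
$$r_0=4\varepsilon/\tilde\gamma+\sqrt B\,(|u(0)|+B)^2/D .$$
By (B1), (B2) and (6.6), $|\int wM_k|\le r_0$ over every time interval. Hence $\omega$ moves by at most $\kappa r_0$ during an interval on which the neuron is clear.

Outside a disc of radius $Cr_0$ about the origin, the $2\kappa$ half-strips are more than $\kappa r_0$ apart. During an interval spent outside the disc, $\omega$ therefore visits at most one of them. Suppose it visits one belonging to $a_k$. The $k$-th triple exerts a planar force parallel to $a_k$, and the other activations are constant. So the component of $\omega$ orthogonal to $a_k$ moves by at most $\kappa r_0$, while $|\omega\cdot a_k|\le\varepsilon^2+\kappa r_0$. Every excursion outside the disc thus has diameter $O(r_0)$, and
$$|\omega(t)-\omega(0)|\le r:=Cr_0,\qquad\|r\|_2\le C\varepsilon,\qquad r\le C\sqrt B.\tag{6.9}$$

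Let $\mathcal E$ be the set of neurons with $\min_k|\omega(0)\cdot a_k|\le2r$. Neurons outside $\mathcal E$ are always clear. The mass of $\mathcal E$ is $O(D^{-1/4})$, by the initial state and Markov's inequality for $r^2$. By Cauchy–Schwarz,
$$\langle\mathbf 1_{\mathcal E}\,r\rangle=o(\varepsilon),\qquad\langle\mathbf 1_{\mathcal E}(|u(0)|+B)^2\rangle=O(D^{-1/10}).\tag{6.10}$$

Integrate (6.7) outside $\mathcal E$, use (6.9) on $\mathcal E$, and replace $w$ by $s$ using (6.6). This gives $\langle w\sigma(\omega\cdot a_k)\rangle=(\tilde\Gamma\lambda)_k+o(\varepsilon)$. Residuals within one triple differ by $O(hB)$. By (6.4),
$$\dot\lambda=\delta'(1+\vartheta)(\varepsilon\mathbf 1-\tilde\Gamma\lambda)+o(\varepsilon).$$
This linear system is exponentially stable. With $\gamma_1=\delta'(1+\vartheta)\tilde\gamma$, we obtain, uniformly in time,
$$\lambda(t)=\frac\varepsilon{\tilde\gamma}(1-e^{-\gamma_1t})\mathbf 1+o(\varepsilon),\qquad\Delta(x_k),\,\Delta(x_k^\pm)=\varepsilon e^{-\gamma_1t}+o(\varepsilon).\tag{6.11}$$
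This improves (B2).

**Step 2: every positive neuron leaves the strips.** Fix a constant $T_0\ge1$. On $[0,T_0]$ we have $w=s+o(1)$ uniformly over neurons. By (6.11), a positive neuron in an open sector has
$$\dot\omega=\delta'\varepsilon e^{-\gamma_1t}\Big(\sum_kA_k(\omega)a_k+\mathrm{err}\Big),\qquad|\mathrm{err}|\le\kappa\vartheta+o(1).$$
The sum is invariant under reflection in the bisector of the sector, and has positive inner product with $\omega$. It therefore points along the bisector into the sector. If $\vartheta$ is small in terms of $\kappa$, every $|\omega\cdot a_k|$ increases on $[0,T_0]$ and is at least $c\varepsilon$ by time $1$. Here $c$ does not depend on $T_0$.

On any interval where a neuron is clear, (6.7) gives $\int|G|\le C\sqrt B$. The total variation of $w$ there is thus $O(\sqrt{B/D})$. In particular, $w=s+o(1)$ uniformly outside $\mathcal E$.

Now integrate $\int w\,d\lambda$ by parts. As long as a positive neuron stays clear after $T_0$,
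$$|\omega(t)-\omega(T_0)|\le C\sup_{T_0\le t'\le t}|\lambda(t')-\lambda(T_0)|\le C\varepsilon e^{-\gamma_1T_0}+o(\varepsilon).$$
For large $T_0$ this is below $c\varepsilon/2$. So all positive neurons are clear for $t\ge T_0$. From then on $W_k=\langle|w|\psi_k\rangle\ge0$, and only negative neurons in $\mathcal E$ contribute to it.

**Step 3: the speed controls the residuals.** A *cell* is a component of the complement of the hyperplanes $z^\perp\subset\mathbb R^d$, $z\in\operatorname{supp}\mu_0$. By (6.8), (6.9) and the Gaussian limit, every sector and every cell contains a mass at least $c$ of neurons outside $\mathcal E$ at distance at least one from its boundary. Call these neurons *witnesses*.

The sector witnesses show that the last three components of (6.7) are $O(S)$ in every sector. Subtracting the values in adjacent sectors gives $|M|+|N|+\eta|Y|\le CS$, and hence $|U|\le CS$. The cell witnesses and Lemma A.2 give $\|wG_0\|_2\ge c\|\Delta\|_{\mu_0}$. Altogether,
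$$\|\Delta\|_{\mu_0}+|M|+|N|+\eta|Y|\le CS.\tag{6.12}$$
The three residuals of a triple are fixed linear functions of $(M_k,N_k/h,Y_k)$. Using (6.3), we get
$$L\le C\eta^{-2}S^2,\qquad L\le Ch^{-2}S^2+C|Q|^2.\tag{6.13}$$

On $[0,t_1]$ we have $\langle|u|\rangle\le Ct_1$, so residuals within a triple differ by $O(ht_1)$. Then (6.12) gives $\dot L\le-cL+Ch^2t_1^2$, and
$$L(t_1)\le Ch^2t_1^2.\tag{6.14}$$
During this interval, $\xi$ and $\chi$ have total variation $O(ht_1)$.

**Step 4: the slow drive.** Let $t\ge t_1$. Outside $\mathcal E$, the right side of (6.5) equals $A_ke_k$, and
$$\zeta(t)=\zeta(0)+R\sum_lA_l\int_0^tw\dot\chi_l .$$
On $\mathcal E$, the right side of (6.5) differs from $\psi_k$ by at most $|e_k|$. Multiply by $w$ and average. Using (6.4), (6.6), (6.8) and (6.10), we find
$$Q-W=\eta R\,\Gamma(\mathbf 1-\chi)+O(\eta/R).\tag{6.15}$$
This identity does not use (B5), and shows that (B5) holds strictly at $t_1$.

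We next show that $W$ is negligible. Write $\sigma'_{k,\pm}$ for the selections at $x_k^\pm$. Then
$$\dot\xi=\frac w2\sum_k\Big[hY_k(\sigma'_{k,+}-\sigma'_{k,-})+N_k(\sigma'_{k,+}+\sigma'_{k,-})\Big].$$
We have $h\xi(\sigma'_{k,+}-\sigma'_{k,-})\ge2\psi_k$. Indeed, the left side is nonnegative by monotonicity of $\partial\sigma$, and it equals $h|\xi|$ when $\psi_k>0$. By (6.3) and $Q_k\ge W_k\ge0$, every negative neuron satisfies
$$\xi\dot\xi\le-c_1|w|\sum_kQ_k\psi_k+C|\xi|(|M|+|N|).\tag{6.16}$$
Average over the negative neurons in $\mathcal E$ and integrate. By (B1), (B5) and (6.10),
$$\int_{t_1}^t|W|^2\le\int_{t_1}^tQ\cdot W=O(D^{-1/10}).\tag{6.17}$$

In the slow time $\tau=c_1\eta^2t\in[0,T]$, equations (6.3) and (6.15) give
$$\frac{d\chi}{d\tau}=\Gamma(\mathbf 1-\chi)+O\Big(\frac1{R^2}+\frac{|W|+|M|}{\eta R}\Big).$$
By (6.17) and (B1), the $\tau$-integral of the error is at most
$$C\big(T/R^2+\sqrt T\,D^{-1/20}+\eta\sqrt B\big)=O(T/R^2).$$
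Put $\bar\chi=1-e^{-\gamma\tau}$, and recall that $T=O(\log R)$. Since $\Gamma$ is positive definite and $\Gamma\mathbf 1=\gamma\mathbf 1$,
$$\chi=\bar\chi\,\mathbf 1+O(T/R^2),\qquad\int_0^t|\dot\chi_k-\dot{\bar\chi}|=o(1).\tag{6.18}$$
This improves (B4). It also improves (B5), because $e^{-\gamma\tau}\ge R^{-3/2}$ and so
$$Q_k-W_k=\eta R\big(\gamma e^{-\gamma\tau}+O(T/R^2)\big)>0.\tag{6.19}$$

**Step 5: the length of the path.** Integrate the second inequality of (6.13) from $t_1$, using (6.14), (6.17) and (6.19). Together with $L\le C$ on $[0,t_1]$, this gives $\int_0^tL\le R^C$. Since $L$ is nonincreasing,
$$tL(t)\le R^C.\tag{6.20}$$
By Cauchy–Schwarz, the integral of $S$ over the part of the segment in $[t,2t]$ is at most $\sqrt{tL(t)}$. There are $O(\log D)$ dyadic intervals in $[1,t_2]$. With (6.12), this yields
$$\int_0^t(S+|M|+|N|)\le R^C=o(\sqrt B).$$
The quantity $|\xi|$ increases by at most $C\sqrt B$, by (6.16) for negative neurons and by (6.7) for positive ones. We have already bounded the displacements of $v$, $\omega$ and $\zeta$ by $C\sqrt B$. This improves (B1).

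**Step 6: the base task stays fitted.** By (6.7) and (6.18), $\int|U-\dot{\bar\chi}J|=o(1)$ uniformly outside $\mathcal E$. Hence, outside $\mathcal E$,
$$|v(t)-v(0)-s\bar\chi J|\le2(\Lambda+3)+o(1).\tag{6.21}$$
Step 3 gives $\|wG_0\|_2^2\ge c_*\|\Delta\|_{\mu_0}^2$ for some $c_*>0$. In case (a), we may use as cell witnesses the neurons with $J=0$ that start at distance more than $2\Lambda+7$ from the boundary of their cell. Then $c_*$ depends only on $\mu_0$ and $\Lambda$. **We define $c_0$ to be this value.**

Differentiating the loss on the base task gives
$$\frac12\frac d{dt}\|\Delta\|_{\mu_0}^2=-\|wG_0\|_2^2-\langle w^2G_0\cdot U\rangle-\langle\dot w\;v\cdot G_0\rangle .$$
The last term is at most $CD^{-1/2}S\|\Delta\|_{\mu_0}$ in absolute value. Fix a constant $t_0$ and put $I(t)=\int_{t_0}^t\|\Delta\|_{\mu_0}$. Divide by $\|\Delta\|_{\mu_0}$ and integrate. Replacing $w^2U$ by $\dot{\bar\chi}J$ costs $o(1)$, so
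$$c_*I(t)\le\|\Delta_{t_0}\|_{\mu_0}+\int_{t_0}^t\max_{z\in\operatorname{supp}\mu_0}|\langle\sigma'_z\,J\cdot z\rangle|\,d\bar\chi+o(1).\tag{6.22}$$
The residual norm in (2.2) is nonincreasing. Lemma A.1 and trainability therefore give
$$\int_0^{t_0}\|\Delta\|_{\mu_0}\le\Lambda+o(1),\qquad\|\Delta_{t_0}\|_{\mu_0}\le\Lambda/t_0+o(1).$$

In case (a), the integral in (6.22) is at most $\mathbf E|J|+o(1)\le c_0+o(1)$. So $I\le2$ when $t_0$ is large.

In case (b), Lemmas 2.1 and A.1 show that on $[0,t_0]$ the potential of the base task is the linear potential of the limiting flow, plus a function with Lipschitz constant $o(1)$. Thus $v(t_0)=v(0)+s\beta_{t_0}+o(1)$ uniformly. For $t\ge t_0$, outside $\mathcal E$,
$$|v(t)-\bar v|\le2I(t)+o(1),\qquad\bar v:=v(0)+s(\beta_{t_0}+\bar\chi J).$$
In the Gaussian limit, conditionally on $J$, the variable $\bar v\cdot z$ is symmetric and has density at most one. The distribution functions of $v(0)\cdot z$ given the finitely many values of $(s,J)$ converge uniformly. Since $\mathbf EJ=0$, it follows that
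$$|\langle\sigma'_zJ\cdot z\rangle|\le\tfrac12|\mathbf EJ\cdot z|+CI(t)+o(1)=CI(t)+o(1).$$
The measure $d\bar\chi$ has mass at most one. Grönwall's inequality in (6.22) gives $I\le C\Lambda/t_0+o(1)$, with $C$ independent of $t_0$. Again $I\le2$ for large $t_0$.

In both cases (B3) is improved, which closes the bootstrap.

**Step 7: convergence.** Integrate the second inequality of (6.13) over the window $T-1\le\tau\le T$. By (6.17), (6.19) and (6.20),
$$\frac{L(t_2)}{c_1\eta^2}\le Ch^{-2}\eta^2R^C+\frac CR+CD^{-1/10}=o(1).$$

Suppose that $\int_{t_2}^tS$ is below a small constant. By Chebyshev's inequality, at least half of each witness set from time $t_2$ has moved by less than $1/2$ in $(u,w)$ at time $t$. These neurons suffice for (6.12), so $S\ge c\eta\sqrt L$. Then $-\frac d{dt}\sqrt L\ge c\eta S$, which gives
$$\int_{t_2}^tS\le C\sqrt{L(t_2)}/\eta=o(1).$$
The supposition therefore holds for all $t\ge t_2$, and $L$ decays exponentially. The residuals are integrable in time, so by (1.1) the neurons stay in a bounded set and converge.

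Finally, combine (6.21) at time $t_2$, the bound (6.8) on $\mathcal E$, and $\int_{t_2}^\infty S=o(1)$. This gives
$$\|v(\infty)-sJ\|_2\le C_0:=\sqrt d+2\Lambda+7 .$$
Likewise, (6.6) gives $\|w(\infty)-s\|_2=o(1)$. ∎

## A Appendix: Supporting Results

We use two standard facts about differential inclusions whose right side is upper semicontinuous with nonempty compact convex values (Aubin and Cellina, 1984, Sections 1.4 and 2.1). Local solutions exist. A uniform limit of equi-Lipschitz approximate solutions, with errors tending to zero, is a solution.

**Lemma A.1 (Existence and limits).** *For finitely supported $\mu$, the flow (1.1) has a global solution for every $m\le\infty$. In the proof of Proposition 5.1, on any fixed interval of rescaled time, every sequence of solutions with $D\to\infty$ has a subsequence along which the residuals on $\operatorname{supp}\mu_0$ converge uniformly to those of a solution of (2.2).*

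*Proof.* The set $\partial V_t(\Theta)$ is the convex hull of the gradients on the open activation regions adjacent to $\Theta$. It is jointly upper semicontinuous in $\Theta$ and the residual vector. Local solutions therefore exist for finite $m$. The loss is nonincreasing, so the right side grows at most linearly and solutions are global.

Fix $D$ and let $m\to\infty$. On bounded time intervals the paths are uniformly bounded and equi-Lipschitz. Their empirical laws and the residuals converge along a subsequence. By the closure property, the limiting law is carried by solutions, which settles $m=\infty$.

For the second claim, on a fixed interval we have $|G|\le C$, $w=s+o(1)$ and $U=o(1)$ uniformly. By the sum rule for Clarke subdifferentials, $v$ solves the inclusion in (2.2), driven by the actual residuals, up to an $o(1)$ error. The laws of $(s,v(\cdot))$ are tight and have bounded second moments. The same compactness and closure argument applies. ∎

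**Lemma A.2 (Cells).** *Let $\Delta$ lie in the span of the functions $z\mapsto\sigma(v\cdot z)$ on $\operatorname{supp}\mu_0$, as all our residuals do. Then on at least one cell,*
$$\Big|\int\Delta(z)\mathbf 1_{v\cdot z>0}\,z\,\mu_0(dz)\Big|\ge c(\mu_0)\|\Delta\|_{\mu_0}.$$

*Proof.* The maximum of the left side over cells is a seminorm on a finite-dimensional space. If it vanishes, taking the inner product with $v$ shows that $\Delta$ is orthogonal to every $\sigma(v\cdot z)$. Hence $\Delta=0$, and the seminorm is a norm. ∎

*Proof of Lemma 2.1.* Consider a linear task, and let $\Sigma=\int zz^T\mu_0(dz)$. Let $\dot\beta_t=\Sigma(\beta-\beta_t)/4$ with $\beta_0=0$, taking $\beta=0$ if $p=0$. For $\bar v(t)=v(0)+s\beta_t$, the residual is $(\beta-\beta_t)\cdot z/2$. The potential is the linear function $v\cdot\Sigma(\beta-\beta_t)/4$, by symmetry of $\mu_0$, or trivially if $\beta=0$. So $\bar v$ solves (2.2), and its residual decays exponentially.

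For any other solution $v$, the two potentials differ by a function with Lipschitz constant at most $\mathbf E|v-\bar v|$. Grönwall's inequality gives $v=\bar v$.

For orthonormal inputs, the coordinates $v\cdot z$ follow separate gradient flows, so each residual keeps its sign until it vanishes. The neurons of that sign which start active on $z$ have mass $1/4$ and remain active. Hence $|\Delta_t(z)|$ decays at rate at least $\mu_0(z)/4$.

Finally, as long as $\int_0^t\|\Delta\|_{\mu_0}\le1$, every neuron has moved by at most one. Each cell then retains a fixed positive mass, and Lemma A.2 gives $\|\Delta_t\|_{\mu_0}\le e^{-ct}\|p\|_{L^2}$ with $c=c(\mu_0)$. If $\|p\|_{L^2}<c$, the integral never reaches one. ∎
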